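# Spectral Clustering Over Distributed Data Without Resolving the Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering follows the shape of the data when the kernel bandwidth $h$ is small. For data spread over several sites, a summary that resolves the bandwidth has size polynomial in $1/h$ and may be as large as the data. We show that such a summary need not be transmitted.

Suppose $N$ points of bounded diameter and bounded doubling dimension are split arbitrarily among a fixed number of sites. Suppose also that their Gaussian affinity graph satisfies a local Poincaré inequality with a bounded constant, and that $h\ge N^{-O(1)}$. We give a randomized interactive protocol that finds the low Laplacian eigenvalues, on their natural scale $h^2$, to any fixed accuracy. Given an eigengap on that scale, it also finds the spectral embedding. It transmits the equivalent of $(\log N)^{O(\log\log N)}$ points. No smooth density or random sampling model is assumed.

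Under the same assumptions, deterministic protocols need $\Omega(N)$ bits, and one-shot codeword protocols with independent randomness need $\Omega(\sqrt N)$ bits.

## 1 Introduction

Spectral clustering groups data by the low eigenvectors of a graph Laplacian built from pairwise affinities [1]. Its ability to find curved and nonconvex clusters comes from a bandwidth $h$ much smaller than the clusters themselves.

Yan, Wang, Wang, Wu and Wang [2] asked how to run it on data that reside at different sites. In their framework each site quantizes its own data, a server clusters the codewords, and each point inherits the label of its codeword. Their analysis assumes that every degree is a constant fraction of $N$, which excludes small bandwidths.

Small bandwidths raise several difficulties. On $m$-dimensional data, a codebook that resolves the bandwidth has about $h^{-m}$ words. A subsample needs as many points to stay connected, and a random walk needs $h^{-2}$ steps to cross a cluster. For samples from a fixed smooth density, one can subsample and widen the bandwidth, because both graphs approach the same continuum limit [3]. For general data this fails. The cut can depend on how the points of different sites interleave at scale $h$, which no site can see.

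*Can the sites find the clustering of the pooled graph while communicating far less than it takes to describe the data at the scale of the bandwidth?*

We show that they can, if the data have low intrinsic dimension and no severe bottlenecks at small scales. Let $S$ be the number of sites, $m$ the doubling dimension, $\kappa$ the local Poincaré constant and $\epsilon\ge h$ the accuracy. For data of diameter at most one, with $b$ bits per point, our protocol uses

$$b\,\Lambda^{C(m)\log\Lambda}\ \text{ bits},\qquad \Lambda=\frac{S\kappa}{\epsilon}\log\frac{3N}{h} \tag{1}$$

(Theorem 1). The ambient dimension enters only through $b$. We know of no earlier protocol whose cost under these assumptions is subpolynomial in $1/h$.

As in [2], the server labels a small set of local codewords. The difference is that it does not compute their affinities from their positions. It estimates effective affinities, which account for all finer scales, by a recursive sampling procedure. Theorem 2 shows that no independent local compression can replace this step at comparable cost. Proposition 3 shows that some dependence on $\kappa$ is unavoidable.

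Section 2 describes the framework and Section 3 discusses related work. Section 4 analyzes the algorithm, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 A framework for spectral clustering at small bandwidth

### 2.1 Spectral clustering and assumptions

Let $V$ consist of $N$ points of $\mathbb R^d$, with repetitions allowed and diameter at most $1$. Each point is encoded in $b$ bits and belongs to one of $S$ sites. The sites talk to a server, and we count all bits in both directions. Put

$$a_{xy}=e^{-|x-y|^2/2h^2},\qquad d_x=\sum_y a_{xy},\qquad \pi_x=\frac{d_x}{\sum_y d_y},\qquad \mathcal L=I-D^{-1/2}AD^{-1/2},$$

where $A=(a_{xy})$ and $D=\operatorname{diag}(d_x)$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathcal L$, with orthonormal eigenvectors $\sqrt\pi f_j$ and $f_1=1$.

The spectral embedding for $K$ clusters is $F=(f_2,\dots,f_K)$, and the spectral bipartition is the sign of $f_2$. The *mis-clustering rate* $\rho$ of a two-class labeling is the $\pi$-mass on which it disagrees with this bipartition, minimized over exchanging the labels.

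The relevant eigenvalues have order $h^2$, so we work with

$$R=(I+h^{-2}\mathcal L)^{-1},\qquad \theta_j=(1+\lambda_j/h^2)^{-1}.$$

For $U\subseteq V$ define

$$\mathcal E_U(f)=\frac1{2h^2}\sum_{x,y\in U}a_{xy}(f(x)-f(y))^2,\qquad \operatorname{Var}_U(f)=\min_c\sum_{x\in U}d_x(f(x)-c)^2 .$$

Also put $\mathcal N(f)=\sum_xd_xf(x)^2+\mathcal E_V(f)$, which equals $(D^{1/2}f)^\top R^{-1}(D^{1/2}f)$. Write $B(x,r)$ for a closed ball in $V$. Our assumptions have parameters $m\ge1$ and $\kappa\ge2$.

**A1 (dimension).** Every ball in $V$ is covered by $2^m$ balls of half its radius.

**A2 (local Poincaré inequality).** For all $x\in V$, all $r$ with $h\le r\le1/\kappa$, and all $f$,
$$\operatorname{Var}_{B(x,r)}(f)\le\kappa^2r^2\,\mathcal E_{B(x,\kappa r)}(f).$$

Both concern the pooled data, and the split among sites is arbitrary. A2 says nothing about scales above $1/\kappa$, so it permits well separated clusters. Every data set satisfies it with $\kappa=2/h$.

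For example, let $V$ lie on a fixed compact Lipschitz submanifold, possibly with boundary and several components. Suppose the balls of radius $h$ centered on the manifold contain positive and comparable numbers of points. Then $m$ and $\kappa$ are bounded independently of $N$ and $h$. To see A2, divide a chart into cubes of side a large multiple of $h$. Adjacent cubes are completely joined by affinities bounded below, so the Poincaré inequality for a grid applies. The protocol does not know the manifold, and the density may oscillate at every scale.

The parameters $N,h,m,\kappa,\epsilon$ are public, and $0<h\le\epsilon\le1/2$. (For $h>\epsilon$, the fine codebooks below have size polynomial in $\Lambda$ and can simply be sent.) The letter $C$ denotes constants that depend only on $m$ and may change from line to line.

### 2.2 Local codebooks at all scales

An $r$-net is a maximal subset whose pairwise distances exceed $r$. By A1, it has at most $(4r'/r)^m$ points in any ball of radius $r'\ge r$.

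Lemma 1 will fix scales $r_0\le h\le r_1$. Each site takes an $r_0$-net of its data, called its *fine codewords*, and maps each of its points $x$ to the nearest one, $q(x)$. Let $\mathcal Q$ be the disjoint union of these nets. Let $n_q$ be the number of points mapped to $q$, and put
$$\nu(U)=\sum_{q\in U}n_q^2 .$$

Let $r_\ell=2^{\ell-1}r_1$, and let $\ell_*$ be the first $\ell\ge1$ with $r_\ell\ge1$. For $1\le\ell\le\ell_*$, each site takes an $r_\ell$-net of its fine codewords. Write $\mathcal C_\ell$ for the disjoint union over the sites. Each site also takes one *coarse* net of its fine codewords, at a scale $r=\Lambda^{-C}$, and partitions them into the corresponding nearest-neighbor cells.

The sites answer three kinds of request:

1. List the codewords of a given level in a ball, with counts and coarse cells for the fine ones.
2. Report the $\nu$-mass of a ball or coarse cell.
3. Sample a fine codeword from a ball or coarse cell in proportion to $n_q^2$, using a random integer supplied by the server.

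All answers consist of data points and integers. All real arithmetic takes place at the server.

### 2.3 Algorithmic description

**Algorithm 1.**

1. Each site builds its codebooks and sends only the coarse codewords, with the $\nu$-masses of their cells.
2. The server merges light cells into heavier neighbors, forming groups.
3. The server estimates the compression of $R$ to the groups, using the requests above.
4. The server diagonalizes this small matrix, clusters the groups, and returns one label per coarse codeword.

The work is in step 3. The codebooks give a preconditioner with condition number $\Lambda^C$, so a polynomial of degree $\Lambda^C$ in the preconditioned operator is accurate enough. Expanding that polynomial into paths would cost exponentially in its degree. We instead square the operator $O(\log\Lambda)$ times, without ever forming it, at a cost factor of $\Lambda^C$ per squaring.

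## 3 Related work

The codeword framework of [2] builds on Yan, Huang and Jordan [4]. Chen, Sun, Woodruff and Zhang [5] treat general graphs with distributed edges. They use sparsifiers and obtain nearly matching bounds that are roughly linear in $N$. Balcan et al. [6] give a distributed algorithm for kernel PCA, and Jourdan et al. [7] study coresets for spectral clustering. Their guarantees concern objective values. These do not distinguish eigenvectors whose eigenvalues differ by order $h^2$ unless the accuracy is polynomially small in $h$.

Andoni, Krauthgamer and Pogrow [8] solve diagonally dominant systems locally, at a cost polynomial in the condition number. Here that number is at least of order $h^{-2}$.

Our preconditioner follows the multilevel method of Bramble, Pasciak and Xu [9]. Compressing operators with rough coefficients onto coarse spaces is the subject of numerical homogenization; see Bebendorf and Hackbusch [10] and Owhadi [11]. Repeated squaring of compressed operators appears in [12, 13]. These methods process the whole input.

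Access to a vector through entry queries and length-squared samples, and its use for inner products and linear combinations, come from Frieze, Kannan and Vempala [14] and Tang [15]. Their costs are polynomial in a Frobenius norm, which for our operators is a power of $1/h$. The new technical step is to make the cost depend on the overlap of supports instead (Lemma 5), in a form preserved by squaring (Lemma 6). We also use Bernoulli factories [16, 17].

## 4 Analysis of the algorithm

Put $\eta=c\epsilon$, where $c$ is a small absolute constant.

### 4.1 Perturbation analysis

Define $a'_{xy}=e^{-|q(x)-q(y)|^2/2h^2}$ if $|q(x)-q(y)|\le r_1$, and $a'_{xy}=0$ otherwise. Primes on $d,D,\mathcal N,R$ refer to this graph on $V$.

**Lemma 1.** *There are $r_0\le h\le r_1$ with $r_1/r_0\le\Lambda^C$ such that all ratios $d'_x/d_x$ and $\mathcal N'(f)/\mathcal N(f)$ lie in $[1-\eta,1+\eta]$. Moreover, $\|R-R'\|=O(\eta)$.*

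*Proof.* Take $r_1=h\big(2+\sqrt{2\log(10N/\eta h^2)}\big)$ and $r_0=\eta h^2/(20r_1)$. For retained pairs,
$$|\log(a'_{xy}/a_{xy})|\le4r_0r_1/h^2=\eta/5.$$
Deleted pairs have $a_{xy}\le\eta h^2/(10N)$. Since $d_x\ge1$, they contribute at most $\eta d_x/10$ to $d_x$ and at most $\eta\mathcal N(f)/5$ to $\mathcal N(f)$. This proves the ratio bounds.

Let $G,G'$ be the inverses of the matrices of $\mathcal N,\mathcal N'$. They agree within a factor $1+O(\eta)$ in the semidefinite order. The last claim follows from $R=D^{1/2}GD^{1/2}$, its primed version, and $\|R\|\le1$. ∎

**Lemma 2.** *Let $\mathcal C\subseteq V$ be a union of $S$ sets, each with pairwise distances above $r$. If $r'\ge\max(r,h)$, then*
$$\sum_{c\in\mathcal C}\operatorname{Var}_{B(c,r')}(f)\le S(4\kappa r'/r)^m\,\kappa^2r'^2\,\mathcal N(f).$$

*Proof.* A point lies in at most $S(4\kappa r'/r)^m$ of the balls $B(c,\kappa r')$. If $r'\le1/\kappa$, sum A2. Otherwise bound each variance by $\sum_{x\in B(c,r')}d_xf(x)^2$ and use $\kappa r'>1$. ∎

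Call $p,q\in\mathcal Q$ *neighbors* if $|p-q|\le r_1$, allowing $p=q$. Each fine codeword has at most $\Delta_0=\lceil S(4r_1/r_0)^m\rceil\le\Lambda^C$ neighbors. For neighbors put $w_{pq}=n_pn_qe^{-|p-q|^2/2h^2}$, and let $\mu(U)=\sum_{p\in U}\sum_qw_{pq}$. Then $\nu\le\mu$.

We identify a function $f$ on $\mathcal Q$ with the function $f\circ q$ on $V$. Our vectors will have *coordinates* $(p,q,\sigma)$, where $p,q$ are neighbors and $\sigma\in\{0,1\}$. Such a coordinate is *located* at $p$. Define

$$Tf(p,q,0)=\sqrt{w_{pq}}\,f(p),\qquad Tf(p,q,1)=\sqrt{w_{pq}/2}\;\frac{f(p)-f(q)}h .$$

Then $\|Tf\|^2=\mathcal N'(f)$. Let $Jf$ be $Tf$ with the entries $\sigma=1$ set to zero. Let $\Pi=T(T^\top T)^{-1}T^\top$ be the orthogonal projection onto the range of $T$.

We have $T^\top J=\operatorname{diag}(\mu)$, and functions of $q(x)$ form an invariant subspace of $D'^{-1}A'$. Hence, for $f,g$ on $\mathcal Q$,

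$$\langle D'^{1/2}f,\,R'D'^{1/2}g\rangle=\langle Jf,\Pi Jg\rangle. \tag{2}$$

The task is therefore to estimate a few matrix elements of $\Pi$.

### 4.2 A preconditioner from the local codebooks

For a vector $v$ with $\|v\|\le2$, a *query* returns a requested entry $v(z)$. A *draw* returns coordinate $z$ with probability exactly $v(z)^2/8$, and a blank with the remaining probability.

The following construction supplies the initial draws. Let $U\subseteq\mathcal Q$ be a ball or a union of coarse cells. Sample $p\in U$ in proportion to $n_p^2$. Choose one of $\Delta_0$ slots for a neighbor $q$, where an empty slot gives a blank. Exchange $p$ and $q$ with probability $1/2$, and choose $\sigma$ by a fair coin. A coordinate with $p,q\in U$ appears with the known probability

$$\frac{n_p^2+n_q^2}{4\Delta_0\nu(U)}\ \ge\ \frac{w_{pq}}{2\Delta_0\nu(U)}. \tag{3}$$

Suppose $v$ is supported on these coordinates and its squared entries are at most the right side of (3). Then $\|v\|\le1$, and one query and one rejection step give a draw from $v$.

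**Lemma 3.** *There are $n\le N\Lambda^C$ vectors $g_i$, with centers $c_i$ and radii $\varrho_1\le\dots\le\varrho_n$, such that:*

*(a) $\Lambda^{-C}\Pi\preceq\sum_ig_ig_i^\top\preceq\Pi$.*

*(b) The support of $g_i$ is located in $B(c_i,\varrho_i)$. For an integer $\tau\ge1$, each location lies in at most $\tau^m\Lambda^C$ of the balls $B(c_i,\tau\varrho_i)$. These can be listed, in order, with $b\tau^m\Lambda^C$ bits.*

*(c) A query or draw for $g_i$ costs at most $b\Lambda^C$ bits.*

*Proof.* For $c\in\mathcal C_\ell$ define functions on $\mathcal Q$ by
$$\psi_c(p)=(2-|p-c|/r_\ell)_+,\qquad \phi_c=\psi_c\Big/\sum_{c'\in\mathcal C_\ell}\psi_{c'} .$$
The denominator is at least $1$ and has at most $S8^m$ nonzero terms at each point. So the $\phi_c$ form a partition of unity, with supports in $B(c,2r_\ell)$ and Lipschitz constants at most $\Lambda^C/r_\ell$.

Put $U_c=\mathcal Q\cap B(c,3r_\ell)$. We use three kinds of vectors.

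- For $q\in\mathcal Q$, take $h\,T1_q/\sqrt{2\mu(q)}$, with center $q$ and radius $r_1$.
- For $\ell<\ell_*$, $c\in\mathcal C_\ell$ and $c'\in\mathcal C_{\ell+1}$ with $|c-c'|\le6r_\ell$, take $r_\ell\,T(\phi_c\phi_{c'})/\sqrt{\Gamma\nu(U_c)}$, with center $c$ and radius $3r_\ell$.
- Take $T1/\sqrt{\Gamma\nu(\mathcal Q)}$, with any fixed center and radius $3r_{\ell_*}$.

Vectors of the first kind have norm at most $1$ and can be downloaded whole. The Lipschitz bound lets us choose $\Gamma\le\Lambda^C$ so that the others satisfy the condition following (3). Their entries are determined by nearby codewords and one $\nu$-mass. This gives (c). The packing bound gives (b), with ties in the order broken by the names of the codewords.

For (a), fix $f$ on $\mathcal Q$. For $c\in\mathcal C_\ell$ let $B_c=B(c,6r_\ell)$, and let $\bar f_c$ be the degree-weighted mean of $f$ on $B_c$. Put $f_{[\ell]}=\sum_{c\in\mathcal C_\ell}\bar f_c\phi_c$. Then $f_{[\ell_*]}$ is the global mean $\bar f$, and

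$$f=\sum_q\big(f(q)-f_{[1]}(q)\big)1_q+\sum_{\ell<\ell_*}\sum_{c,c'}(\bar f_c-\bar f_{c'})\phi_c\phi_{c'}+\bar f .$$

For the pairs that occur, $B_c\subseteq B_{c'}$ and $\nu(U_c)\le\mu(U_c)\le2\sum_{x\in B_c}d_x$. Jensen's inequality gives

$$\nu(U_c)(\bar f_c-\bar f_{c'})^2\le2\operatorname{Var}_{B_{c'}}(f),\qquad \sum_q\mu(q)\big(f(q)-f_{[1]}(q)\big)^2\le2\sum_{c\in\mathcal C_1}\operatorname{Var}_{B_c}(f),$$

and also $\nu(\mathcal Q)\bar f^2\le2\mathcal N(f)$.

Each $c'$ has at most $\Lambda^C$ partners $c$, and $\ell_*\le\Lambda^C$. By Lemmas 1 and 2, $Tf=\sum_i\beta_ig_i$ with $\sum_i\beta_i^2\le\Lambda^C\|Tf\|^2$. Applying Cauchy–Schwarz to $\|Tf\|^2=\sum_i\beta_i\langle g_i,Tf\rangle$ gives the lower bound in (a).

All $g_i$ lie in the range of $T$, have norm at most $1$, and have supports that overlap at most $\Lambda^C$ times. Thus $\sum_ig_ig_i^\top\preceq\Lambda^C\Pi$. Scaling them by a common factor $\Lambda^{-C}$ finishes the proof. ∎

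### 4.3 Applying an operator by sampling

**Lemma 4 (Huber [17]).** *Let $H>1$ and $\delta\in(0,1)$ be known. Given a coin of unknown bias $p$ with $Hp\le1-\delta$, one can produce a coin of bias exactly $Hp$ using at most $9.5H/\delta$ tosses in expectation.*

As in [16], this also permits division. If $p\ge2\delta$, we can produce bias $\delta/p$ with $O(\delta^{-2})$ expected tosses. First double a coin of bias $(1-p+\delta)/2$ and complement it, obtaining bias $p-\delta$. Then repeatedly toss either this coin or a coin of bias $\delta$, chosen at random, until heads appears. The last coin tossed is the $\delta$-coin with probability $\delta/p$.

Now let $x,u_\alpha,v_\alpha$ be vectors of norm at most $2$. Suppose $u_\alpha$ and $v_\alpha$ are supported in a set $Z_\alpha$, and each coordinate belongs to at most $\Delta$ of these sets. A *call* is a query or draw for one of these vectors, or a listing of the $\alpha$ with $z\in Z_\alpha$ for a given $z$. We want access to an approximation of $Mx$, where $M=I-\sum_\alpha u_\alpha v_\alpha^\top$.

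Let $Y_\alpha=8x(z)/v_\alpha(z)$, where $z$ is a draw from $v_\alpha$, and let $Y_\alpha=0$ on a blank. Then
$$\mathbb EY_\alpha=\langle v_\alpha,x\rangle,\qquad \mathbb EY_\alpha^2\le8\|x|_{Z_\alpha}\|^2.$$
Let the *coefficient* $\hat c_\alpha$ be the median of $L$ independent means, each of $s$ copies of $Y_\alpha$, with $L$ odd. Call its value *good* if

$$|\hat c_\alpha-\langle v_\alpha,x\rangle|^2\le\frac{64}s\|x|_{Z_\alpha}\|^2\qquad\text{and}\qquad p_\alpha:=\Pr\big(|Y_\alpha|\ge|\hat c_\alpha|\big)\ge\frac1{8s}. \tag{4}$$

The probability here is over a fresh copy of $Y_\alpha$. Put $x'=x-\sum_\alpha\hat c_\alpha u_\alpha$.

**Lemma 5.**

*(a) Each coefficient is good with probability at least $1-e^{-L/8}$.*

*(b) If all coefficients are good, then $\|x'-Mx\|\le32\Delta/\sqrt s$, and $\hat c_\alpha=0$ whenever $x$ vanishes on $Z_\alpha$.*

*(c) Fix good values of all coefficients, and suppose $\|x'\|\le2$. A query or draw for $x'$ can be performed exactly with an expected $(2s\Delta)^{O(1)}$ calls and coefficient reads.*

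*Proof.* (a) By Chebyshev's inequality, a mean violates the first condition with probability at most $1/8$. Let $y_*$ be the largest number with $\Pr(|Y_\alpha|\ge y_*)\ge1/(8s)$. The second condition says $|\hat c_\alpha|\le y_*$. Since $\Pr(|Y_\alpha|>y_*)<1/(8s)$, a mean violates it with probability at most $1/8$. The good values form an interval, so Hoeffding's inequality gives the bound for the median.

(b) Using the overlap bound twice,
$$\|x'-Mx\|^2\le4\Delta\sum_\alpha\frac{64}s\|x|_{Z_\alpha}\|^2\le\frac{1024\Delta^2}s.$$
The second claim is immediate from (4).

(c) A query involves at most $\Delta$ coefficients. For a draw, we must select $\alpha$ in proportion to $\hat c_\alpha^2$ without reading all the coefficients. Put $\delta=1/(16s)$ and proceed as follows, stopping on any blank or rejection.

1. Draw $z$ from $x$, and choose one of $\Delta$ slots for an $\alpha$ with $z\in Z_\alpha$.
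2. Require $\hat c_\alpha v_\alpha(z)\ne0$ and $|y|\ge|\hat c_\alpha|$, where $y=8x(z)/v_\alpha(z)$. Continue with probability $\hat c_\alpha^2/y^2$.
3. Continue with probability $\delta/p_\alpha$. This is possible because we can toss a coin of bias $p_\alpha\ge2\delta$.
4. Draw $z'$ from $u_\alpha$.

The probability of passing step 2 with index $\alpha$ is
$$\frac1\Delta\sum_{z:\,|y|\ge|\hat c_\alpha|}\frac{x(z)^2}8\cdot\frac{\hat c_\alpha^2v_\alpha(z)^2}{64x(z)^2}=\frac{\hat c_\alpha^2\,p_\alpha}{64\Delta}.$$
Step 3 cancels the unknown factor $p_\alpha$. So $z'$ appears with probability $\beta\sum_\alpha\hat c_\alpha^2u_\alpha(z')^2$, where $\beta=\delta/(512\Delta)$.

Mix this procedure evenly with a draw from $x$ that is retained with probability $8\beta$. Then $z'$ appears with probability $\beta W(z')/2$, where
$$W=x^2+\sum_\alpha\hat c_\alpha^2u_\alpha^2 .$$
We can evaluate $W(z')$, and $x'(z')^2\le(\Delta+1)W(z')$ by Cauchy–Schwarz. One more rejection step gives a *trial* that returns $z'$ with probability $\beta'x'(z')^2$, where $\beta'=\beta/(2\Delta+2)$.

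A trial succeeds with probability $\beta'\|x'\|^2$. Lemma 4 turns this into a coin of bias $\|x'\|^2/8\le1/2$. On heads, repeat trials until one succeeds and return its output. On tails, return a blank. This is an exact draw, and it uses $O(1/\beta')$ trials in expectation. ∎

### 4.4 Repeated squaring

**Lemma 6.** *Let $y_1,\dots,y_k$ have norm at most $1$, with queries and draws costing $b\Lambda^C$ bits. Suppose $k$ and $1/\xi$ are at most $\Lambda^C$, with $\xi\le1$. With probability at least $0.9$, the server can estimate all $\langle y_i,y_j\rangle$ and $\langle y_i,\Pi y_j\rangle$ within $\xi$, using $b\Lambda^{C\log\Lambda}$ bits.*

*Proof.* Put $M_i=I-\sum_{j\le i}g_jg_j^\top$, so that $0\preceq M_i\preceq I$. By Lemma 3(a), there is $t_*\le C\log\Lambda$ with
$$\big\|M_n^{2^{t_*}}-(I-\Pi)\big\|\le\xi/4. \tag{5}$$

*Construction.* At stage $t$, each index $j$ owns $2^t$ pairs $(u,v)$, supported in $B(c_j,3^t\varrho_j)$. Define
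$$M_i^{(t)}=I-\sum_{j\le i}\ \sum_{(u,v)\text{ owned by }j}uv^\top .$$
At stage $0$, index $j$ owns $(g_j,g_j)$. For the next stage, replace each pair $(u,v)$ of $j$ by approximations to

$$\big(M_{j-1}^{(t)}u,\ v\big)\qquad\text{and}\qquad\big(u,\ (M_j^{(t)})^\top v\big). \tag{6}$$

The products are formed by Lemma 5, with the sets $Z_\alpha$ given by the stage-$t$ balls.

Only indices $i\le j$ act on the vectors of $j$, and these have $\varrho_i\le\varrho_j$. So the exact products, and their approximations when the coefficients are good, are supported in $B(c_j,3^{t+1}\varrho_j)$. By Lemma 3(b), the overlap at every stage is at most
$$\Delta=2^{t_*}3^{mt_*}\Lambda^C,$$
which is again polynomial in $\Lambda$.

Put $\zeta=\xi\,3^{-t_*}/(10\Delta)$, and choose $s\le\Lambda^C$ so that $32\Delta/\sqrt s\le\zeta$.

*Accuracy.* Assume all coefficients are good. We show by induction that all vectors have norm at most $2$, and we bound $e_t=\max_i\|M_i^{(t)}-M_i^{2^t}\|$.

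Apply $X^2-Y^2=X(X-Y)+(X-Y)Y$ with $X=M_{j-1}^{(t)}$ and $Y=M_j^{(t)}$, and sum over $j\le i$. This shows that exact products in (6) would give $M_i^{(t+1)}=(M_i^{(t)})^2$ for every $i$.

For pairs supported in sets of overlap $\Delta$, Cauchy–Schwarz gives
$$\Big\|\sum_\alpha u_\alpha v_\alpha^\top\Big\|\le\Delta\max_\alpha\|u_\alpha\|\|v_\alpha\|.$$
The approximations therefore add an operator error of at most $2\Delta\zeta$. Thus
$$e_{t+1}\le2e_t+e_t^2+2\Delta\zeta,\qquad\text{so}\qquad e_t\le(3^t-1)\Delta\zeta\le\xi/10 .$$
At each stage the largest vector norm is multiplied by at most $1+e_t$ and increased by at most $\zeta$. Since $\sum_{t<t_*}e_t\le1/20$ and $t_*\zeta\le1/10$, it stays below $2$.

One more application of Lemma 5 gives vectors $y_j'$ within $\zeta$ of $M_n^{(t_*)}y_j$. Estimate $\langle y_i,y_j\rangle$ and $\langle y_i,y_j'\rangle$ within $\xi/4$ by the same median of means. By (5), their difference is within $\xi$ of $\langle y_i,\Pi y_j\rangle$.

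*Probability and cost.* Give each coefficient its own independent random tape. Its value is then a function of that tape and of coefficients from earlier stages. The server evaluates a coefficient only when it is first read, and stores the result.

For the analysis, consider an ideal process in which any bad value is replaced by a good one. There are at most $N^2\Lambda^C$ coefficients. By Lemma 5(a), some $L\le\Lambda^C$ ensures that, with probability at least $0.95$, no replacement occurs and all final estimates are accurate. On this event the real and ideal processes agree.

In the ideal process, consider a query or draw at stage $t+1$. Condition on the past and on the tapes of all coefficients that define stages up to $t+1$. The call's own random choices are still fresh. Each coefficient it evaluates takes $O(sL)$ stage-$t$ calls. By Lemma 5(c), it therefore makes at most $\Lambda^C$ stage-$t$ calls and listings in expectation.

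There are $O(\log\Lambda)$ stages, and each listing or initial call costs $b\Lambda^C$ bits. The expected cost is $b\Lambda^{C\log\Lambda}$. Aborting at twenty times this bound adds failure probability at most $0.05$. ∎

### 4.5 The clustering error

**Theorem 1.** *Let $V$ have diameter at most $1$ and satisfy A1 and A2, and let $0<h\le\epsilon\le1/2$. For every split among $S$ sites, Algorithm 1 communicates at most $b\Lambda^{C(m)\log\Lambda}$ bits, with $\Lambda$ as in (1). The server obtains numbers $\hat\theta_j$ and functions $\hat f_j$ that are constant on each of at most $\Lambda^{C(m)}$ local cells. With probability at least $0.9$, the following hold.*

*(a) $|\hat\theta_j-\theta_j|\le\epsilon$ for every $j$.*

*(b) For every $K\ge2$ with $\gamma=\theta_K-\theta_{K+1}>\epsilon$, there is an orthogonal matrix $O$ such that $\hat F=(\hat f_2,\dots,\hat f_K)$ satisfies*
$$\sum_x\pi_x\,|O\hat F(x)-F(x)|^2\le16(K-1)\,\epsilon^2/\gamma^2 .$$

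*(c) If $\gamma=\theta_2-\theta_3>\epsilon$, labeling by the sign of $\hat f_2$ gives, for every $u>0$,*
$$\rho\le\pi\{|f_2|\le u\}+\frac{16\epsilon^2}{\gamma^2u^2}.$$

*Proof.* Put $r'=(6\log_2N+2)r$. Choose the coarse scale $r=\Lambda^{-C}$ so that
$$4S(4\kappa r'/r)^m\kappa^2r'^2\le\eta^2 .$$

We will form groups $P_1,\dots,P_k$ that partition $\mathcal Q$. Let $E$ be the matrix with orthonormal columns $D'^{1/2}1_{P_i}/\sqrt{\mu(P_i)}$. We claim that the server can find masses $\hat\mu_i=(1\pm\eta)\mu(P_i)$ and a symmetric $k\times k$ matrix $\hat R$ with

$$\|R'-E\hat RE^\top\|\le\epsilon/2+O(\eta). \tag{7}$$

*Case $r<r_1$.* Here $|\mathcal Q|\le S(4/r_0)^m\le\Lambda^C$. The sites send all fine codewords with their counts, and each forms its own group. The server computes $E^\top R'E$ exactly. The matrix $A'$ vanishes on the orthogonal complement of the range of $E$. There $R'$ acts as the scalar $h^2/(1+h^2)\le\epsilon/2$, which proves (7).

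*Case $r\ge r_1$.* Call two coarse cells adjacent if their codewords are within $3r$. Neighbors in $\mathcal Q$ then lie in adjacent or equal cells. Link each cell to its heaviest adjacent cell, provided that cell has more than twice its $\nu$-mass. The resulting trees are the groups.

All masses lie in $[1,N^2]$, so chains have length at most $2\log_2N$. The data of each group therefore lie within $r'$ of its root codeword. Lemmas 1 and 2 give, for every $f$ on $V$,
$$\|(I-EE^\top)D'^{1/2}f\|^2\le\eta^2\mathcal N'(f).$$
Equivalently, $\|(I-EE^\top)R'^{1/2}\|\le\eta$. Hence
$$\|R'-EE^\top R'EE^\top\|\le2\eta.$$

Let $U_i$ be the union of $P_i$ and all cells adjacent to it. Every cell in $U_i$ has at most twice the mass of the root of $P_i$. There are at most $\Lambda^C$ coarse cells, so $\nu(U_i)\le\Lambda^C\mu(P_i)$. By (3), the vectors
$$y_i=J1_{P_i}\big/\sqrt{2\Delta_0\nu(U_i)}$$
admit queries and draws, and $\Lambda^{-C}\le\|y_i\|\le1$. By (2),
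$$(E^\top R'E)_{ij}=\frac{\langle y_i,\Pi y_j\rangle}{\|y_i\|\,\|y_j\|},\qquad \mu(P_i)=2\Delta_0\nu(U_i)\|y_i\|^2 .$$
Lemma 6 with a sufficiently small $\xi=\Lambda^{-C}$ proves (7).

*Diagonalization.* Let $\hat e_i=(\hat\mu_i/\sum_j\hat\mu_j)^{1/2}$ and $e=\sqrt\pi$. By (7), Lemma 1 and the choice of $c$,
$$\|E(\hat R-\hat e\hat e^\top)E^\top-(R-ee^\top)\|\le\epsilon .$$
Put $\hat\theta_1=1$, and let $\hat\theta_2\ge\hat\theta_3\ge\cdots$ be the eigenvalues of the first matrix. These are the eigenvalues of $\hat R-\hat e\hat e^\top$, padded with zeros. Weyl's inequality gives (a).

If $\gamma>\epsilon$, then $\hat\theta_K>0$. For $2\le j\le K$, let $\chi_j$ be corresponding orthonormal eigenvectors of $\hat R-\hat e\hat e^\top$, and set $\hat f_j=\chi_j(i)/\hat e_i$ on $P_i$.

We use the Davis–Kahan theorem in the form of [18, Theorem 2]. It says that a symmetric perturbation of norm $\epsilon$ moves the top $K-1$ eigenvectors by at most $2^{3/2}\sqrt{K-1}\,\epsilon/\gamma$ in Frobenius norm, after an orthogonal alignment. Also $\sqrt\pi\hat f_j$ agrees with $E\chi_j$ entrywise within a factor $1\pm O(\eta)$. Together these give (b). Markov's inequality gives (c). ∎

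For fixed $m$ and $h\ge N^{-O(1)}$, the cost is $bN^{o(1)}$ whenever $\log(S\kappa/\epsilon)=o(\sqrt{\log N})$.

## 5 Synthetic data and lower bounds

In a *one-shot codeword protocol*, each site uses its own data and private randomness to assign its points to at most $N$ codewords and to send one arbitrary message. The server labels the codewords, and the points inherit these labels. This includes the framework of [2] with any local transformation.

**Theorem 2.** *There are absolute constants $m,\kappa,\gamma,\rho_0>0$ with the following property. For every large $N$ divisible by $4$, there is a family of two-site planar data sets with $h=\Theta(1/N)$ and $b=O(\log N)$ that satisfy A1, A2 and $\theta_2-\theta_3\ge\gamma$. On this family, achieving $\rho\le\rho_0$ takes*

*(a) $\Omega(N)$ bits for any deterministic protocol, with any number of rounds;*

*(b) $\Omega(\sqrt N)$ bits for any one-shot codeword protocol with success probability $0.9$;*

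*(c) at most $(\log N)^{O(\log\log N)}$ bits for Algorithm 1, with success probability $0.9$.*

*Proof.* Fix a large integer $s$ and a small $\delta>0$, and put $h=1/(2sN)$. The points are $x_i=h(si,\beta_i)$ for $1\le i\le N$, with $\beta_i\in\{0,1\}$. The first site holds the odd indices and the second holds the even ones.

The sites have words $\sigma,\tau\in\{0,1\}^{N/4}$. On the left half, set $\beta_{2j-1}=\sigma_j$ and $\beta_{2j}=\tau_j$. On the right half, $\beta$ repeats the pattern $00001111$. Call link $i$ *long* if $\beta_i\ne\beta_{i+1}$.

Choose $2^{c_\delta N}$ random words, with $c_\delta>0$ small. By Hoeffding's inequality and a union bound, there is a choice with the following property. For all words $\sigma,\tau$, every initial segment of the left half of length $\ell$ has
$$\ell/4\pm\delta N\ \text{ long links if }\sigma=\tau,\qquad \ell/2\pm\delta N\ \text{ long links if }\sigma\ne\tau .$$

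Put $\omega_i=\sqrt e$ for long links and $\omega_i=1$ otherwise. Uniformly in $N$, as $s\to\infty$,
$$d_x=1+o(1),\qquad \mathcal E_V(f)=(1+o(1))\,h^{-2}e^{-s^2/2}\sum_i\frac{(f(x_{i+1})-f(x_i))^2}{\omega_i}.$$
Indeed, pairs $j\ge2$ steps apart contribute at most $h^{-2}j^2e^{-j^2s^2/2}\sum_i(f(x_{i+1})-f(x_i))^2$. Every ball is an interval of indices, so the Poincaré inequality for a path gives A2 with $\kappa$ depending only on $s$. A1 holds for all planar sets.

Identify functions on $V$ with step functions on $[0,1]$, and let $H_t=1_{(t,1]}-(1-t)$. On functions of mean zero, the inverse of the path form $N\sum_i(f(x_{i+1})-f(x_i))^2/\omega_i$ is
$$\frac1N\sum_i\omega_i\,H_{i/N}\otimes H_{i/N}.$$
By summation by parts, this is within $O(\delta+1/N)$ of $\int_0^1\omega(t)H_t\otimes H_t\,dt$ in operator norm. Here $\omega$ equals $\omega_R=1+(\sqrt e-1)/4$ on the right half. On the left half it equals $\omega_L=\omega_R$ if $\sigma=\tau$, and $\omega_L=1+(\sqrt e-1)/2$ otherwise.

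This limit is the Neumann Green operator of $-(\varphi'/\omega)'$. By Sturm–Liouville theory its eigenvalues are simple, and the first nonconstant eigenfunction $\varphi$ has exactly one zero. If $\omega_L=\omega_R$, the zero is $1/2$.

In general, for some $\alpha>0$, the function $\varphi$ is a multiple of $\cos(\alpha\sqrt{\omega_L}\,t)$ on the left and of $\cos(\alpha\sqrt{\omega_R}(1-t))$ on the right. A sole zero at $1/2$ would force $\alpha\sqrt{\omega_L}=\alpha\sqrt{\omega_R}$. So for $\sigma\ne\tau$ the zero is a fixed $t_0\ne1/2$.

Put $\rho_0=|t_0-1/2|/100$. Choose $u>0$ so that $\{|\varphi|\le2u\}$ has measure at most $\rho_0/8$ for both normalized eigenfunctions. Then fix $s$ large and $\delta$ small. By the Davis–Kahan theorem, for large $N$ and a suitable sign,
$$\|f_2-\varphi\|_{L^2[0,1]}^2\le\rho_0u^2/8 .$$
Outside a set of measure $\rho_0/4$, therefore, $f_2$ has the sign of $\varphi$ and $|f_2|>u$. The numbers $\lambda_2/h^2$ and $\lambda_3/h^2$ are close, in relative terms, to $4s^2e^{-s^2/2}$ times the two corresponding Sturm–Liouville eigenvalues. This gives a constant gap $\gamma$. Theorem 1(c) with a constant $\epsilon$ proves (c).

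A labeling with $\rho\le\rho_0$ agrees with the appropriate cut, at $1/2$ or $t_0$, on all but a $6\rho_0$ fraction of the second site's points. That site can therefore decide whether $\sigma=\tau$. Deterministic equality on $2^{\Omega(N)}$ words needs $\Omega(N)$ bits, which proves (a).

For (b), let the second site append the positions and codeword indices of a large constant number of its points, chosen at random. This costs $O(\log N)$ bits. The server knows their labels and decides equality with probability at least $2/3$. Simultaneous protocols with private randomness need $\Omega(\sqrt n)$ bits for equality of $n$-bit strings [19]. ∎

**Proposition 3.** *Without a bound on $\kappa$, any randomized protocol that estimates $\theta_2$ within a sufficiently small absolute constant, with probability $0.9$, needs $\Omega\big(h^{-1}/\sqrt{\log(1/h)}\big)$ bits. This holds for two sites and $N=\Theta(1/h)$ points on a line.*

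*Proof.* Use the grid $h\mathbb Z\cap[0,1]$, and give its outer thirds to the first site. Divide the middle third into blocks of about $10\sqrt{\log(1/h)}$ consecutive points. Each site has a set of block indices and holds the blocks outside its set.

If the sets are disjoint, every grid point occurs once or twice. The path inequality then gives $\lambda_2=\Omega(h^2)$. Otherwise some block is empty, and cutting there gives $\lambda_2=o(h^2)$. Randomized set disjointness on $n$ elements needs $\Omega(n)$ bits [20]. ∎

Since $\kappa=2/h$ is always admissible, no bound of the form $\kappa^{1-\delta}N^{o(1)}$ is possible in Theorem 1 for a fixed $\delta>0$.

## 6 Conclusion

For data of bounded doubling dimension and bounded local Poincaré constant, a fixed number of sites can recover the low spectrum of the pooled graph to fixed accuracy with communication quasi-polynomial in $\log(N/h)$. Given an eigengap, they also recover the spectral embedding. Local codebooks suffice, provided they are kept at all scales and sampled interactively. Sending independent local summaries once requires polynomially many bits in the worst case.

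The result is asymptotic. The protocol uses many rounds, and we have not tried to make its constants practical. We do not know whether the bound can be made polynomial in $\Lambda$, or whether one round with shared randomness can attain it.
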